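# Complexity and Approximability of Exploiting Quantal Opponents in Zero-Sum Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Quantal Stackelberg Equilibrium (QSE) is an optimal commitment against an opponent who favors better actions but does not always choose them. In zero-sum extensive-form games, computing it is known to be NP-hard against logit opponents, by a reduction that does not exclude efficient approximation. This paper determines which opponents are hard to exploit and how well logit opponents can be exploited in polynomial time. We consider two-player zero-sum games with perfect recall in which the opponent responds to counterfactual values. Our contributions are: (1) among quantal rules with continuous expected loss, finding a QSE is a convex optimization problem when that loss is concave and monotone, and is otherwise NP-hard even up to a constant additive error; (2) every continuous generator is on the hard side for some bounded payoff range, and with payoffs in $[0,1]$ the logit rule is on the hard side exactly when its rationality parameter satisfies $\lambda>1$; (3) for such payoffs and fixed rational $\lambda>1$, a polynomial-time algorithm secures a fraction $\lambda e^{1-\lambda}$ of the optimal gain over the game value, up to an arbitrarily small additive error; and (4) unless P = NP, this fraction is optimal up to a factor $1+O(\ln\lambda/\lambda)$ as $\lambda$ grows.

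## 1 Introduction

Sequential interactions with hidden information, from card games to patrolling, are commonly modeled as extensive-form games (EFGs). When the game is zero-sum, a Nash strategy can be found in polynomial time and guarantees the value of the game. It makes no attempt, however, to profit from the opponent's mistakes.

Quantal response (McKelvey and Palfrey 1995, 1998) is a standard description of such mistakes. The best commitment of a rational *leader* against a quantal *follower* is called a QSE. We ask **how much of the gain of a QSE can be obtained in polynomial time in zero-sum EFGs.**

The closest earlier work is by Milec, Černý, Lisý, and An (2021). They prove that computing a QSE of an EFG is NP-hard if the game is general-sum, or if it is zero-sum and the follower is logit. Their reduction starts from the partition problem and needs very large payoffs. It therefore leaves room for a fully polynomial approximation scheme, and it does not cover other followers in zero-sum games. They turn to heuristics, one of which, COMB, mixes an exploiting strategy with a Nash strategy.

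Algorithms for QSE were developed for security games (Yang, Ordóñez, and Tambe 2012) and for normal-form games (Černý et al. 2020). For EFGs, Černý et al. (2021) give NP-hardness, a mixed-integer approximation, and sufficient conditions for polynomial-time approximation. Sinha (2026) proves constant-additive hardness in a different model, general-sum games with risk-sensitive players. To our knowledge, no earlier work characterizes the tractable followers or gives a worst-case ratio for the gain in all zero-sum EFGs.

Our contributions are: **1)** We prove a dichotomy for quantal rules with continuous expected loss. **2)** We deduce that the zero-sum hardness of Milec et al. extends from logit to every continuous generator, and holds with bounded payoffs and constant additive error. For logit followers and payoffs in $[0,1]$, the boundary is $\lambda=1$. **3)** Beyond that boundary, we give an algorithm with ratio $\lambda e^{1-\lambda}$. **4)** We prove that this ratio, including its leading constant, is asymptotically optimal unless P = NP.

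## 2 Background

We first fix the game model, then the model of the follower, and finally the measure of a strategy's quality.

### 2.1 Zero-sum extensive-form games

A *game* $G$ is a finite two-player zero-sum EFG with perfect recall. It is given as an explicit tree with rational payoffs and chance probabilities, and $|G|$ is its encoding length. Payoffs are those of the leader, so they are the losses of the follower.

We represent the leader's strategy by a *realization plan* $r$, which assigns to each sequence of her own actions the product of their probabilities. Realization plans form a polytope of linear description size. The value $v^*$ of the game and a Nash plan $r^{NE}$ can be computed by linear programming (von Stengel 1996).

A sequence $s$ of the follower is either empty or identified by its last information set and action, $s=Ia$. We write $\mathrm{seq}(I)$ for the follower's sequence leading to $I$ and $A(I)$ for the actions at $I$. Let $\ell_s(r)$ be the sum, over the leaves at which the follower's sequence is $s$, of the payoff times the probabilities contributed by chance and the leader. The function $\ell_s$ is linear.

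### 2.2 Quantal followers

The *counterfactual loss* of $a\in A(I)$ is the follower's expected loss after playing $a$, summed over the histories of $I$. Each history is weighted by the probability that chance and the leader play to it. This is the negative of the follower's counterfactual value.

**Definition 1.** A *quantal rule* assigns to every vector of losses $w\in\mathbb R^k$, $k\ge1$, a distribution $\rho(w)$ on $\{1,\dots,k\}$ such that:

1. $w_i<w_j$ implies $\rho_i(w)\ge\rho_j(w)$, with strict inequality when $k=2$;
2. the *expected loss* $B(w)=\sum_j\rho_j(w)w_j$ is continuous on each $\mathbb R^k$.

As in Milec et al. (2021), the follower applies the rule to the counterfactual losses in each of his information sets. A *generator* is a positive, strictly increasing function $q$ on $\mathbb R$. A continuous generator defines the quantal rule $\rho_j(w)\propto q(-w_j)$. The *logit* rule has $q(x)=e^{\lambda x}$ with $\lambda>0$. For logit, shifting all payoffs has no effect and scaling them is equivalent to scaling $\lambda$, so we normalize payoffs to $[0,1]$.

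Condition 1 gives $\sum_{i,j}(\rho_i-\rho_j)(w_i-w_j)\le0$. Hence

$$\min_j w_j\le B(w)\le\frac1k\sum_jw_j,\qquad B(c+d,c-d)<c\quad\text{for }d\ne0. \tag{1}$$

A *mean* is a function $M$ on real vectors of all lengths with $\min w\le M(w)\le\max w$. For a mean $M$, define from the leaves upward

$$w^M_s(r)=\ell_s(r)+\sum_{I:\ \mathrm{seq}(I)=s}M\Big(\big(w^M_{Ia}(r)\big)_{a\in A(I)}\Big),\qquad U^M(r)=w^M_\emptyset(r). \tag{2}$$

Each application of $M$ returns a convex combination of its arguments, and its coefficients define a strategy of the follower. The numbers $w^M_{Ia}(r)$ are the counterfactual losses of that strategy, and $U^M(r)$ is the leader's utility against it. Thus $U:=U^B$ is her utility against the quantal follower, and $U^{\min}$ is her utility against a best response.

By perfect recall, $w^M_s(r)$ combines payoffs with nonnegative weights of total at most one. **It therefore lies in every interval that contains the payoffs and $0$.**

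### 2.3 Quality of a strategy

A QSE is a maximizer of $U$. A plan is an *$\varepsilon$-QSE* if its utility is within $\varepsilon$ of the maximum. Following Milec et al., the *gain* of $r$ is $\mathcal G(r)=U(r)-v^*$. We write $\mathcal G^*=\max_r\mathcal G(r)$, which is nonnegative.

An algorithm has *ratio* $c$ if, given $G$ and $\delta>0$, it returns $r$ with $\mathcal G(r)\ge c\,\mathcal G^*-\delta$ in time polynomial in $|G|$ and $\log(1/\delta)$.

## 3 Complexity of Quantal Stackelberg Equilibria

This section classifies quantal rules and then applies the classification to generators. The main text contains sketches, and the appendix contains complete proofs.

### 3.1 A dichotomy for quantal rules

Fix a closed interval $D$ of positive, possibly infinite, length with $0\in D$.

**Definition 2.** A mean is *tame on $D$* if, for every $k$, it is concave and coordinatewise nondecreasing on $D^k$. It is *efficient on $D$* if it is $2^{\mathrm{poly}(k)}$-Lipschitz on $D^k$ and can be evaluated at rational points of $D^k$ to $b$ bits in time polynomial in $b$ and the input length.

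**Theorem 1.** *Fix a quantal rule with expected loss $B$, and consider zero-sum games with payoffs in $D$.*

1. *If $B$ is tame on $D$, then $U$ is concave in the realization plan. If $B$ is also efficient on $D$, a $\delta$-QSE can be computed in time polynomial in $|G|$ and $\log(1/\delta)$.*
2. *If $B$ is not tame on $D$, there is a constant $\varepsilon>0$ for which computing an $\varepsilon$-QSE is NP-hard. This holds even when payoffs come from a fixed finite set and, in every play, the leader moves at most once and the follower at most three times.*

*Proof (Sketch).* Part 1 follows by induction over (2). For part 2, we turn a failure of monotonicity into a failure of concavity, and a failure of concavity into a small game whose only optimal commitments are its two pure strategies. Copies of that game push the leader toward a truth assignment, while other small games test clauses. The follower chooses which small game is played, and (1) preserves a constant gap. ∎

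Two devices in this reduction are due to Milec et al.: a game with two optima that discourages mixing, and a binary choice of the follower that rewards equal losses. We construct them for every rule that is not tame, and combine them without enlarging the payoffs.

**Example 1.** Suppose the follower plays his $j$-th best action with a fixed probability $p_j$, where $p_1\ge\dots\ge p_k$ (strictly if $k=2$). Then $B(w)$ is the minimum of $\sum_jp_jw_{\pi(j)}$ over permutations $\pi$, so it is tame on $\mathbb R$. Milec et al. show that regret minimization finds a QSE against such followers in zero-sum normal-form games. Theorem 1 gives polynomial time in zero-sum EFGs, provided the $p_j$ are computable in polynomial time.

### 3.2 Rules given by generators

No rule given by a continuous generator is tame on the whole real line.

**Corollary 2.**

1. *For every continuous generator there are constants $R,\varepsilon>0$ such that computing an $\varepsilon$-QSE of a zero-sum game with payoffs in $[-R,R]$ is NP-hard.*
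2. *Consider the logit rule and zero-sum games with payoffs in $[0,1]$. For each fixed rational $\lambda\le1$, a $\delta$-QSE can be computed in time polynomial in $|G|$ and $\log(1/\delta)$. For each fixed $\lambda>1$, there is $\varepsilon>0$ such that computing an $\varepsilon$-QSE is NP-hard.*

## 4 Approximating Quantal Stackelberg Equilibria

We now restrict attention to the logit rule and payoffs in $[0,1]$. For $\lambda\ge1$, let

$$\alpha=\alpha(\lambda)=\lambda e^{1-\lambda}\in(0,1].$$

The first part of this section achieves ratio $\alpha$. The second shows that almost nothing better is possible for large $\lambda$.

### 4.1 An algorithm for logit followers

Let $g(d)=de^{-\lambda d}$. Since $\sum_jg(w_j-t)=(B(w)-t)\sum_je^{-\lambda(w_j-t)}$, we have

$$B(w)\ge t\iff\sum_jg(w_j-t)\ge0. \tag{3}$$

This is the transformation of Dinkelbach (1967), which Černý et al. (2020) apply to QSE. The function $g$ increases up to $d=1/\lambda$ and then decreases, because large mistakes are rarely made. We flatten the decreasing part:

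$$\bar g(d)=g\big(\min\{d,1/\lambda\}\big),\qquad \bar B(w)=\max\Big\{t:\sum_j\bar g(w_j-t)\ge0\Big\}. \tag{4}$$

Up to sign, $\bar B$ is a shortfall risk measure in the sense of Föllmer and Schied (2002). Replacing the logit average by a better-behaved operator also has a precedent in reinforcement learning (Asadi and Littman 2017).

The algorithm has three steps:

1. Compute a nearly optimal plan $\bar r$ for the concave function $U^{\bar B}$.
2. Compute a Nash plan $r^{NE}$.
3. Return $\alpha\bar r+(1-\alpha)r^{NE}$.

The last step has the form of the COMB heuristic of Milec et al. The guarantee comes from our choice of $\bar r$ and of the weight.

**Theorem 3.** *For every fixed rational $\lambda\ge1$, this algorithm has ratio $\lambda e^{1-\lambda}$ against the logit follower in zero-sum games with payoffs in $[0,1]$.*

*Proof (Sketch).* For $d\le1$ we have $\alpha\bar g(d/\alpha)\le g(d)\le\bar g(d)$. The right inequality makes $U^{\bar B}$ an upper bound on $U$. The left one shows that, at every sequence of the follower, the mixture earns at least $\alpha$ times the surrogate value plus $1-\alpha$ times the value that $r^{NE}$ guarantees. This statement is preserved by (2), so the factor $\alpha$ is lost only once, whatever the depth of the tree. ∎

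The ratio exceeds $0.9$ at $\lambda=1.5$, $0.73$ at $\lambda=2$, and $0.4$ at $\lambda=3$.

### 4.2 An asymptotically matching lower bound

**Theorem 4.** *There are absolute constants $C$ and $\lambda_0$ such that the following holds for the logit rule with any fixed rational $\lambda\ge\lambda_0$. For zero-sum games with payoffs in $[0,1]$ and value $0$, it is NP-hard to distinguish*

$$\mathcal G^*>1-\frac{C\ln\lambda}{\lambda}\qquad\text{from}\qquad\mathcal G^*<\lambda e^{1-\lambda}.$$

*Given a game of the first kind, it is also NP-hard to find a strategy with gain at least $\lambda e^{1-\lambda}$. Hence, unless P = NP, no algorithm has ratio greater than $\lambda e^{1-\lambda}/(1-C\ln\lambda/\lambda)$.*

*Proof (Sketch).* Duplicating actions makes a logit choice behave like a threshold gate. We use these gates on the games from Theorem 1 to offer the follower a long series of possible mistakes. If the leader encodes a satisfying assignment, each mistake has size about $1/\lambda$, which maximizes $g$. If she encodes a poor assignment, each has size about $1$ and is almost never made. The ratio of the two gains approaches $g(1)/g(1/\lambda)=\alpha$. ∎

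Every strategy of the leader in these games is a Nash strategy. The lower bound therefore also applies to choosing the most profitable Nash strategy.

### 4.3 Summary of the results

The table collects our results for zero-sum EFGs. The rule, and in particular $\lambda$, is fixed, and $\lambda$ is rational.

| Follower | Payoffs | Polynomial time | NP-hard |
|---|---|---|---|
| Tame and efficient on $D$ | $D$ | ratio $1$ | |
| Not tame on $D$ | $D$ | | constant additive error |
| Any continuous generator | some $[-R,R]$ | | constant additive error |
| Logit, $\lambda\le1$ | $[0,1]$ | ratio $1$ | |
| Logit, $\lambda>1$ | $[0,1]$ | ratio $\alpha$ | constant additive error |
| Logit, $\lambda\ge\lambda_0$ | $[0,1]$ | ratio $\alpha$ | ratio above $\alpha/(1-C\ln\lambda/\lambda)$ |

## 5 Conclusion

In zero-sum EFGs, the difficulty of exploiting a quantal rule is governed by the concavity and monotonicity of its expected loss. For logit followers and payoffs in $[0,1]$, the best ratio is $1$ when $\lambda\le1$. Unless P = NP, it is smaller for every $\lambda>1$ and is asymptotic to $\lambda e^{1-\lambda}$. We do not determine the exact best ratio at any single $\lambda>1$, and we do not classify general-sum games. Our algorithm relies on general convex optimization, and we have not evaluated it experimentally.

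## Appendix A: Proofs

### A.1 Proof of Theorem 1

Part 1 is the following lemma with $M=B$.

**Lemma 1.** *Let $M$ be a mean that is tame on $D$, and let $G$ have payoffs in $D$. Then $U^M$ is concave. If $M$ is also efficient on $D$, a plan maximizing $U^M$ up to $\delta$ can be found in time polynomial in $|G|$ and $\log(1/\delta)$.*

*Proof.* Let $[u_-,u_+]\subseteq D$ be the smallest interval containing the payoffs and $0$. All arguments of $M$ in (2) lie in it. A nondecreasing concave function of concave functions is concave, so every $w^M_s$ is concave by induction.

To evaluate $U^M(r)$, we run (2) with rounding and clip intermediate results to $[u_-,u_+]$. Errors grow by a factor of at most $2^{\mathrm{poly}(|G|)}$ in total, so polynomially many bits suffice.

We use the following result (Grötschel, Lovász, and Schrijver 1988, Section 4.3). Suppose a compact convex set $\mathcal K$ is given by a weak membership oracle, an enclosing ball, and an inscribed ball with center $o$ and radius $\varrho$. Given a linear objective and $\eta>0$, one can find in oracle-polynomial time a rational point $y$ within distance $\eta$ of $\mathcal K$. Its objective value is, up to $\eta$, at least that of every point whose $\eta$-ball lies in $\mathcal K$.

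Eliminate one coordinate for each information set of the leader, so that the polytope of plans becomes full-dimensional. Set

$$\mathcal K=\{(r,t): r\text{ is a plan},\ u_--1\le t\le U^M(r)\}.$$

This set contains a ball of radius $\varrho=2^{-\mathrm{poly}(|G|)}$ around $o=(\text{uniform strategy},\,u_--\frac12)$. Evaluating $U^M$ provides weak membership. We maximize $t$.

The point $(\varrho y+\eta o)/(\varrho+\eta)$ belongs to $\mathcal K$. Also, for every $y^*\in\mathcal K$ and $\eta\le\varrho$, the $\eta$-ball around $(1-\eta/\varrho)y^*+(\eta/\varrho)o$ lies in $\mathcal K$. The former point is thus optimal up to $O(\eta\,\mathrm{diam}(\mathcal K)/\varrho)$, and $\eta=\delta2^{-\mathrm{poly}(|G|)}$ suffices. ∎

For part 2 we use *bit games*. Each information set $i$ of the leader has actions $0$ and $1$, and $x_i$ is the probability of action $1$. The basic games are a constant payoff and a *query* of bit $i$. A query pays $a$ for action $0$ and $b$ for action $1$, so its utility is $(1-x_i)a+x_ib$.

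Larger bit games place a chance node or a follower node above smaller ones. All queries of bit $i$ form one information set, and the follower's information sets are singletons. The leader moves at most once, so both players have perfect recall.

Counterfactual losses do not depend on the follower's earlier probabilities. Therefore a follower node placed above games with utilities $U_1(x),\dots,U_k(x)$ yields the utility

$$B\big(U_1(x),\dots,U_k(x)\big). \tag{5}$$

We allow real payoffs until the end of the construction. Write $D^\circ$ for the interior of $D$ and $|D|$ for its length.

**Lemma 2.** *Suppose $B$ is not tame on $D$. There is a one-bit game, with payoffs in $D^\circ$, rational chance probabilities, and at most two follower moves per play, whose utility $F$ satisfies*

$$F(0)=F(1)>F(t)\qquad\text{for all }0<t<1.$$

*Proof.* **A non-concave utility.** We first build a one-bit game without chance, with payoffs in $D^\circ$, whose utility $f$ is not concave.

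If $B$ is not concave on some $D^k$, then by continuity it is not concave on the segment between some $a,b\in(D^\circ)^k$. A follower node above $k$ queries gives $f(t)=B((1-t)a+tb)$.

Otherwise $B$ is concave on every $D^k$ and fails to be nondecreasing in some coordinate. By continuity, we can fix the other coordinates in $D^\circ$ and obtain a concave function $\psi$ with $\psi(a)>\psi(b)$ for some $a<b$ in $D^\circ$. Concavity makes $\psi$ strictly decreasing on $D\cap[b,\infty)$. Take $b'>b$ in $D^\circ$. By (5), two follower moves realize

$$f(t)=\psi\Big(B\big((1-t)b+tb',\ (1-t)b'+tb\big)\Big). \tag{6}$$

The argument of $\psi$ lies in $[b,b']$. By (1), it is larger at $t=\frac12$ than at $t=0$ and at $t=1$. So $f(\frac12)<\min\{f(0),f(1)\}$, and $f$ is not concave.

**Localizing.** Choose a rational $p\in(0,1)$ so close to $1$ that all payoffs stay in $D^\circ$ when divided by $p$. By uniform continuity, there is $\delta>0$ such that $f$ varies by less than $(1-p)|D|$ on every interval of length at most $\delta$.

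A function that is concave on all such intervals is concave. Hence on one of them $f$ lies somewhere strictly below one of its chords. Take a maximal open subinterval $(t_0,t_1)$ on which it lies strictly below that chord. Then $f$ meets the chord at $t_0$ and $t_1$, and $|f(t_0)-f(t_1)|<(1-p)|D|$.

Replace the payoffs $(a,b)$ of each query by $\big((1-t_0)a+t_0b,\ (1-t_1)a+t_1b\big)$. The utility becomes $f(t_0+t(t_1-t_0))$.

**Leveling the endpoints.** Choose $d_0,d_1\in D^\circ$ with $(1-p)(d_1-d_0)=f(t_0)-f(t_1)$, and add a chance node at the root. With probability $p$ it starts the previous game with all payoffs divided by $p$. This leaves the counterfactual losses unchanged. With probability $1-p$ it starts a query with payoffs $(d_0,d_1)$. The utility is

$$F(t)=f\big(t_0+t(t_1-t_0)\big)+(1-p)\big((1-t)d_0+td_1\big).$$

Its endpoint values are equal, and it lies strictly below its chord in between. ∎

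Consider 3-CNF formulas with three literals per clause. Call an assignment *good* if it satisfies more than $9/10$ of the clauses. It is NP-hard to distinguish satisfiable formulas from formulas with no good assignment. Håstad (2001) proves this with any constant in $(7/8,1)$ in place of $9/10$.

Our games have one bit for each variable, along with auxiliary bits. *Rounding* a strategy $x$ sets variable $i$ to true exactly when $x_i\ge\frac12$.

**Lemma 3.** *Suppose $B$ is not tame on $D$. There are constants $\theta_1<\theta_2$ in $D$ and a polynomial-time map from formulas $\Phi$ to bit games $G_\Phi$, obeying the restrictions of Theorem 1(2), such that:*

1. *if $\Phi$ is satisfiable, then $U(x)\ge\theta_2$ for some $x$;*
2. *if $U(x)>\theta_1$, then rounding $x$ gives a good assignment.*

*Proof.* Take $F$ from Lemma 2 and let $\mu=F(0)$. It lies in $D^\circ$ because it is an average of payoffs.

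Give each clause an auxiliary bit. For a clause, let $y_1,y_2,y_3$ be the probabilities that its literals are true, so each is some $x_i$ or $1-x_i$. Let $y_4$ be the probability of its auxiliary bit. Define

$$d=y_1+y_2+y_3-1-2y_4=\frac14\Big(\sum_{j=1}^3(4y_j-1)+(-8y_4-1)\Big)\in[-3,2].$$

Fix $\kappa>0$ with $\mu\pm9\kappa\in D^\circ$. By the last expression, each of $\mu+\kappa d$ and $\mu-\kappa d$ is the utility of a uniform chance node above four queries with payoffs in $D^\circ$. A follower node above these two games has utility

$$H(d)=B(\mu+\kappa d,\mu-\kappa d).$$

By (1), $H(0)=\mu$ and $H(d)<\mu$ for $d\neq0$.

Each clause contributes four *tests*: the game with utility $H(d)$, and the game with utility $F(x_i)$ for each of its three variables. If $\Phi$ has $m$ clauses, $G_\Phi$ is a follower node above all $4m$ tests. Every test has utility at most $\mu$. By compactness,

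$$\gamma=\mu-\max\Big\{\max_{t\in[1/4,\,3/4]}F(t),\ \max_{d\in[-3,\,-1/4]}H(d)\Big\}>0.$$

**Satisfying assignments.** Set the variable bits according to a satisfying assignment, and put $y_4=(y_1+y_2+y_3-1)/2\in[0,1]$ in each clause. Then all tests have utility $\mu$.

**Assignments that are not good.** Suppose rounding $x$ violates a clause, so that $y_1,y_2,y_3\le\frac12$. If one of them is at least $\frac14$, the corresponding $x_i$ lies in $[\frac14,\frac34]$. Otherwise $d\le-\frac14$. In both cases a test of this clause has utility at most $\mu-\gamma$. If at least $m/10$ clauses are violated, the average utility of the tests is therefore at most $\mu-\gamma/40$.

**Rational payoffs.** Up to renaming bits there are finitely many tests, independent of $\Phi$. Their utilities are jointly continuous in the payoffs and the strategy. We can thus move all payoffs to a fixed finite set of rationals in $D^\circ$ while changing each test's utility by at most $\gamma/160$, uniformly in $x$.

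By (5) and (1), $U(x)$ lies between the minimum and the average of the tests' utilities. The lemma follows with $\theta_2=\mu-\gamma/160$ and $\theta_1=\mu-3\gamma/160$. Both lie in $[\mu-\gamma,\mu]\subseteq D$. ∎

Take $\varepsilon=(\theta_2-\theta_1)/2$. If $\Phi$ is satisfiable, every $\varepsilon$-QSE of $G_\Phi$ rounds to a good assignment. Goodness can be checked in polynomial time, so computing an $\varepsilon$-QSE solves Håstad's problem. This proves part 2. ∎

### A.2 Proof of Corollary 2

We first record the properties of the operator (4).

**Lemma 4.** *For the logit rule with fixed rational $\lambda>0$, the function $\bar B$ is a mean with $\bar B\ge B$. It is tame on $\mathbb R$ and efficient on $[0,1]$.*

*Proof.* We have $g'(d)=(1-\lambda d)e^{-\lambda d}$ and $g''(d)=\lambda(\lambda d-2)e^{-\lambda d}$. So $\bar g$ is concave and nondecreasing, $\bar g\ge g$, and $\bar g(d)$ has the sign of $d$.

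The function $\Sigma(t)=\sum_j\bar g(w_j-t)$ is continuous and nonincreasing. It is nonnegative at $\min w$ and negative beyond $\max w$. Hence $\bar B$ is a well-defined mean, and $\bar B(w)\ge t$ holds exactly when $\Sigma(t)\ge0$.

This condition describes a convex set of pairs $(w,t)$ and is preserved when $w$ increases. So $\bar B$ is concave and nondecreasing. The inequality $\bar B\ge B$ follows from (3) and $\bar g\ge g$.

Since $\bar B$ is monotone and $\bar B(w+c\mathbf 1)=\bar B(w)+c$, it is $1$-Lipschitz in the maximum norm. For $t\ge\min w$, the term of $\Sigma$ with the smallest $w_j$ has slope at most $-1$, so $|t-\bar B(w)|\le|\Sigma(t)|$. We can therefore evaluate $\bar B$ by bisection, stopping early if $|\Sigma(t)|$ is too small for its sign to be determined. ∎

**Continuous generators.** Suppose $B$ is concave on $\mathbb R^2$. For $c\in\mathbb R$ and $0<\eta<1$,

$$B\big((1-\eta)w+c\mathbf 1\big)\ge(1-\eta)B(w)+\eta B(c\mathbf 1/\eta)=(1-\eta)B(w)+c.$$

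Letting $\eta\to0$ gives $B(w+c\mathbf 1)\ge B(w)+c$. Applying this to $w+c\mathbf 1$ and $-c$ gives equality.

When $w_1\ne w_2$, the number $B(w)$ determines $\rho(w)$, so $\rho(w+c\mathbf 1)=\rho(w)$. This means $q(x+y)/q(y)=q(x)/q(0)$ for all $x,y$. As $q$ is continuous and strictly increasing, $q(x)=q(0)e^{\lambda x}$ for some $\lambda>0$.

But then $B(0,d)=d/(1+e^{\lambda d})$ is positive for $d>0$ and tends to $0$ as $d\to\infty$. No concave function does this. Hence $B$ is not concave on some $[-R,R]^2$, and Theorem 1(2) applies.

**Logit with $\lambda\le1$.** For $w\in[0,1]^k$ and $t\in[0,1]$ we have $w_j-t\le1/\lambda$. The sums in (3) and (4) then agree, so $B=\bar B$ on $[0,1]^k$. Lemma 4 and Theorem 1(1) give the claim.

**Logit with $\lambda>1$.** With $n$ zero arguments, let

$$\psi(d)=B(d,0,\dots,0)=\frac{d}{1+ne^{\lambda d}}.$$

The derivative $\psi'(1)$ has the sign of $1+ne^\lambda(1-\lambda)$, which is negative for large $n$. So $B$ is not tame on $[0,1]$, and Theorem 1(2) applies. ∎

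### A.3 Proof of Theorem 3

**Lemma 5.** *Let $\lambda\ge1$ and $w,\bar w,w^0\in[0,1]^k$. If $w\ge\alpha\bar w+(1-\alpha)w^0$ coordinatewise, then*

$$B(w)\ge\alpha\bar B(\bar w)+(1-\alpha)\min w^0.$$

*Proof.* We first show that

$$g(d)\ge\alpha\,\bar g(d/\alpha)\qquad\text{for all }d\le1. \tag{7}$$

For $d\le\alpha/\lambda$, the right side is $de^{-\lambda d/\alpha}$. Since $\alpha\le1$, this is at most $de^{-\lambda d}$ for either sign of $d$.

On $[\alpha/\lambda,1]$, the right side is the constant $\alpha/(e\lambda)=e^{-\lambda}=g(1)$. So (7) holds at both endpoints of this interval. As $g$ first increases and then decreases, its minimum over the interval is at an endpoint. This proves (7).

Let $\bar t=\bar B(\bar w)$ and $t=\alpha\bar t+(1-\alpha)\min w^0\ge0$. Then $1\ge w_j-t\ge\alpha(\bar w_j-\bar t)$ for every $j$. By (7) and the monotonicity of $\bar g$,

$$\sum_jg(w_j-t)\ge\alpha\sum_j\bar g\Big(\frac{w_j-t}{\alpha}\Big)\ge\alpha\sum_j\bar g(\bar w_j-\bar t)\ge0.$$

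Now (3) gives $B(w)\ge t$. ∎

Because $B\le\bar B$ and $\bar B$ is nondecreasing, induction over (2) gives $U\le U^{\bar B}$. By Lemmas 1 and 4, we can compute in polynomial time a plan $\bar r$ with

$$U^{\bar B}(\bar r)\ge\max U^{\bar B}-\delta/2\ge v^*+\mathcal G^*-\delta/2.$$

Let $r=\alpha\bar r+(1-\alpha)r^{NE}$. We claim that every sequence $s$ of the follower satisfies

$$w^B_s(r)\ge\alpha\,w^{\bar B}_s(\bar r)+(1-\alpha)\,w^{\min}_s(r^{NE}).$$

We argue by induction over (2). The linear terms $\ell_s$ satisfy the relation with equality. For each $I$ with $\mathrm{seq}(I)=s$, the three vectors of losses lie in $[0,1]^{A(I)}$. By the induction hypothesis, Lemma 5 applies to them. Summing over $I$ proves the claim.

At the empty sequence, $U^{\min}(r^{NE})=v^*$. Therefore

$$U(r)\ge\alpha(v^*+\mathcal G^*-\delta/2)+(1-\alpha)v^*\ge v^*+\alpha\mathcal G^*-\delta/2.$$

Finally, $\partial B/\partial w_j=\rho_j\,(1-\lambda(w_j-B))$, so $B$ is $(1+\lambda)$-Lipschitz on $[0,1]^k$ in the maximum norm. Hence $U$ is $2^{\mathrm{poly}(|G|)}$-Lipschitz. Rounding the weight $\alpha$ to polynomially many bits costs at most another $\delta/2$. ∎

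### A.4 Proof of Theorem 4

Apply Lemma 3 to $D=[0,1]$ and the logit rule with parameter $2$, which is not tame by Section A.2. This gives absolute constants $0\le\theta_1<\theta_2\le1$ and games $G_\Phi$.

For a strategy $x$, let $z=z(x)\in[0,1]$ be its utility in $G_\Phi$ under parameter $2$. Call $z$ *low* if $z\le\theta_1$ and *high* if $z\ge\theta_2$. We build a game whose utility under parameter $\lambda$ depends only on $z$. Set

$$\beta=\frac1{1+e^{2\theta_1}}-\frac1{1+e^{2\theta_2}}\in\Big(0,\frac12\Big),\qquad K=\Big\lceil\frac{16}\beta\Big\rceil,\qquad\epsilon=\frac{K\lceil\ln\lambda\rceil}\lambda,\qquad\xi=\lambda^{-4}.$$

For $\lambda\ge e$ we have $\lambda\epsilon\ge32$, $\xi\le\epsilon/4$, and

$$e^{-\lambda\epsilon/2}\le e^{-\lambda\epsilon\beta/4}\le\xi.$$

Choose $\lambda_0\ge10$ so that all $\lambda\ge\lambda_0$ also satisfy

$$\frac{10K\ln\lambda}{\lambda}<1,\qquad e^{\lambda(\xi+\alpha)}\le1+\epsilon. \tag{8}$$

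The second condition can be met because $\lambda(\xi+\alpha)=O(\lambda^{-3})$. With $C=10K$ we have $5\epsilon\le C\ln\lambda/\lambda<1$.

**Weighted choices.** Let the follower choose among $n$ copies of a game with utility $y$ and $n'$ copies of a game with utility $y'$. With weight $\omega=n'/n$, equation (5) gives the utility

$$\frac{ye^{-\lambda y}+\omega y'e^{-\lambda y'}}{e^{-\lambda y}+\omega e^{-\lambda y'}}. \tag{9}$$

We allow positive real weights and real constant payoffs for now, and make them rational at the end.

Taking a constant $y'=c$ and $\omega=e^{\lambda(c-\tau)}$ gives the gate

$$J_{\tau,c}(y)=c+\frac{y-c}{1+e^{\lambda(y-\tau)}}.$$

For $y,c\in[0,1]$, its output lies in $[0,1]$ and satisfies

$$|J_{\tau,c}(y)-y|\le e^{-\lambda(\tau-y)},\qquad|J_{\tau,c}(y)-c|\le e^{-\lambda(y-\tau)}. \tag{10}$$

Thus inputs well below $\tau$ pass through, and inputs well above $\tau$ are replaced by $c$.

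**Widening the gap.** Replace each payoff $u$ of $G_\Phi$ by $1-\epsilon+2u/\lambda\in[0,1]$. For fixed strategies, this multiplies the counterfactual losses at each information set by $2/\lambda$ and adds a term common to all its actions. By backward induction, parameter $\lambda$ in the new game produces the same behavior as parameter $2$ in the old one. The new utility is therefore $1-\epsilon+2z/\lambda$.

Applying $J_{1-\epsilon,1}$ gives

$$S(z)=1-\frac{\epsilon-2z/\lambda}{1+e^{2z}}.$$

The numerator decreases in $z$ and lies in $[\epsilon/2,\epsilon]$. So $S$ is increasing, $S\ge1-\epsilon/2$, and $S(\theta_2)-S(\theta_1)\ge\epsilon\beta/2$.

Let $\tau$ be the midpoint of $S(\theta_1)$ and $S(\theta_2)$. Then $S(z)\le\tau-\epsilon\beta/4$ for low $z$, and $S(z)\ge\tau+\epsilon\beta/4$ for high $z$.

**Switches.** For $a\in[0,1-3\epsilon]$, define

$$T_a(z)=J_{1-2\epsilon,\,1}\big(J_{\tau,a}(S(z))\big).$$

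We apply (10) to each of the two gates.

For high $z$, the inner gate returns a number within $\xi$ of $a$. That number is at least $\epsilon/2$ below $1-2\epsilon$, so the outer gate changes it by at most $\xi$.

For low $z$, the inner gate returns at least $S(z)-\xi\ge1-\epsilon$. The outer gate then returns at least $1-\xi$.

Thus

$$|T_a(z)-a|\le2\xi\quad\text{for high }z,\qquad T_a(z)\ge1-\xi\quad\text{for low }z. \tag{11}$$

**The chain.** Define

$$\phi(d)=\frac{\epsilon d}{\epsilon+e^{\lambda d}},\qquad\Delta=\phi(1/\lambda)=\frac{\epsilon}{\lambda(e+\epsilon)},\qquad N=\Big\lfloor\frac{1-4\epsilon}\Delta\Big\rfloor.$$

For $0\le i<N$, let $a_i=i\Delta+1/\lambda$. Note that $a_i\le1-3\epsilon$.

Game $0$ is the constant payoff $0$. Game $i+1$ is the weighted choice between game $i$ and the switch $T_{a_i}$, with weight $\omega=\epsilon$ on the switch. By (9), their utilities $X_i\in[0,1]$ satisfy

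$$X_0=0,\qquad X_{i+1}=X_i+\phi(d_i),\qquad\text{where }d_i=T_{a_i}(z)-X_i.$$

**High values.** We show by induction that $E_i=X_i-i\Delta$ satisfies $|E_i|\le2\xi$. Let $E_i'=T_{a_i}(z)-a_i$, so $|E_i'|\le2\xi$ by (11). Then $d_i-1/\lambda=E_i'-E_i$ has absolute value at most $4\xi$.

For $|d-1/\lambda|\le4\xi$ we have $1\le e^{\lambda d}\le3$ and $|(1-\lambda d)e^{\lambda d}|\le12\lambda^{-3}\le\epsilon$. Hence

$$\phi'(d)=\frac{\epsilon\big(\epsilon+(1-\lambda d)e^{\lambda d}\big)}{(\epsilon+e^{\lambda d})^2}\in[0,1].$$

By the mean value theorem, $E_{i+1}=E_i+\phi'(d)(E_i'-E_i)$ for some such $d$. This is a convex combination of $E_i$ and $E_i'$, which completes the induction. Consequently,

$$X_N\ge N\Delta-2\xi\ge1-4\epsilon-\Delta-2\xi>1-5\epsilon.$$

**Low values.** We show by induction that $X_i\le i\epsilon(1+\epsilon)e^{-\lambda}$. For every $i\le N$, this bound is at most

$$(1-4\epsilon)\lambda(e+\epsilon)(1+\epsilon)e^{-\lambda}=\alpha(1-4\epsilon)(1+\epsilon/e)(1+\epsilon)<\alpha.$$

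If the bound holds for some $i<N$, then $1-\xi-\alpha\le d_i\le1$ by (11). Using (8),

$$\phi(d_i)\le\epsilon e^{-\lambda(1-\xi-\alpha)}\le\epsilon(1+\epsilon)e^{-\lambda}.$$

This completes the induction and gives $X_N<\alpha$.

**Completing the reduction.** The number $X_N$ is jointly continuous in $z$ and in the finitely many weights and constants $a_i$, none of which depend on $\Phi$. The two bounds on $X_N$ are strict and hold on the compact sets $[\theta_2,1]$ and $[0,\theta_1]$. They therefore survive when the weights and constants are replaced by sufficiently close rationals.

Realize the rational weights by copies. For fixed $\lambda$, the result is a bit game with payoffs in $[0,1]$. It consists of a constant number of rescaled copies of $G_\Phi$ and a constant number of other nodes, so it is constructed in polynomial time. The follower can always descend to game $0$. Hence the value is $0$, and the gain of $x$ equals $X_N$.

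If $\Phi$ is satisfiable, some strategy has high $z$, and $\mathcal G^*>1-5\epsilon\ge1-C\ln\lambda/\lambda$. Any strategy with gain at least $\alpha$ has $z>\theta_1$, so it rounds to a good assignment by Lemma 3. In particular, $\mathcal G^*<\alpha$ when no good assignment exists. This proves both hardness claims.

Finally, take an algorithm with ratio greater than $\alpha/(1-C\ln\lambda/\lambda)$ and run it with a small enough constant $\delta$. Whenever $\Phi$ is satisfiable, it finds a strategy with gain at least $\alpha$. Its existence would therefore imply P = NP. ∎
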